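\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coroll}[theo]{Corollary}
\newcommand{\fine}{\hfill$\Box$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Stable maximal independent sets of random regular graphs\\ are out of reach of local algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A maximal independent set has order $n$ if every vertex outside it has at least $n$ neighbors inside it. Those of order two are the stable Nash equilibria of the public goods game of Bramoull\'e and Kranton. Using the cavity method, Dall'Asta, Pin and Ramezanpour predicted that random $K$-regular graphs contain them for $K\ge5$. We prove that there are exponentially many when $K$ is sufficiently large, and that the largest order is $(0.373\ldots+o(1))\ln K$. Our main result is that they cannot be reached by local means, even approximately. For every $K\ge3$ there is $\varepsilon_K>0$ with the following property. If a random switching of two edges changes the output of an algorithm on a number of vertices with mean square $o(N)$, then with high probability the output violates the order-two conditions on at least $\varepsilon_KN$ of the $N$ vertices. This covers distributed algorithms of radius $(\frac12-\delta)\log_{K-1}N$, and local dynamics with random updates run for a small multiple of $N\ln N$ steps. The proof needs no gap between the distances of solutions. It rests on a new cavity inequality for the conditional entropy of the output.
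\end{abstract}

\maketitle

\section{Introduction}

A maximal independent set (mIS) of a graph is a set of occupied vertices, no two of them adjacent, such that every empty vertex has an occupied neighbor. It describes an equilibrium in the provision of a local public good: occupied vertices pay for the good and their neighbors use it for free. Such an equilibrium is easy to reach. Starting from the empty set, one sweep of best responses produces it.

When agents can adjust their contributions continuously, an equilibrium of this kind may be destroyed by a small perturbation. Bramoull\'e and Kranton \cite{BK} showed that the stable equilibria are exactly the mISs in which every empty vertex has at least \emph{two} occupied neighbors. In general, a mIS has \emph{order} $n$ if every empty vertex has at least $n$ occupied neighbors.

Dall'Asta, Pin and Ramezanpour \cite{DPR} studied how the mISs of a random graph are organized, and which of them algorithms or economic agents can find. In their last appendix they computed the cavity entropy of mISs of order two on random $K$-regular graphs, and found that these appear at $K=5$. This leaves two questions about the game. Does a typical regular network really have stable equilibria? If so, can its agents get to one?

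We answer the first question positively for large $K$. We answer the second negatively for every $K$, for all algorithms that are not too sensitive to the rewiring of two edges. Such algorithms leave a fixed positive fraction of the constraints violated, and the fraction depends only on $K$. The class contains the local algorithms, and the usual local dynamics up to a logarithmic number of updates per vertex. We make no claim about arbitrary polynomial-time algorithms.

Order two is a borderline case for the usual approach to such results. Two different mISs of order $n$ differ on a subgraph of minimum degree at least $n$. For $n\ge3$ this subgraph is extensive in a random regular graph, so solutions are far apart. For $n=2$ it can be a single cycle, or a union of long paths, and expansion gives no gap. Perfect matchings also differ along cycles, yet local algorithms approximate them arbitrarily well \cite{LN}. Nor is it enough to understand typical solutions, because an algorithm could construct atypical ones with many long alternating paths.

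We therefore study a whole distribution of solutions. We rewire a few edges at random and bound the Bethe entropy of the resulting output. A counting argument shows that this entropy cannot be negative. On the other hand, we write it as a sum of edge terms minus a sum of vertex terms, and prove two local inequalities showing that the vertex terms dominate when the fluctuations are small on average.

Section \ref{related} reviews earlier work and Section \ref{results} states the results. Section \ref{cavity} presents the local inequalities, from which the main theorem is deduced in Section \ref{algo}. Open problems are listed in Section \ref{concl}. Appendix \ref{appA} proves the existence theorem, Appendix \ref{appB} the local inequalities, and Appendix \ref{appC} the facts we need about sensitivity.

\section{Related work and known results}\label{related}

\subsection{Computer science and graph theory}

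In graph theory a mIS of order $n$ is called an $n$-dominating independent set. Nagy \cite{Nagy} proved that a finite tree has at most one when $n\ge2$, and computed their expected number in $G(N,p)$. Their existence in binomial random graphs is used in \cite{RVZ}. The mISs of order two are also the frozen configurations of Ding, Sly and Sun \cite{DSS} that have no free vertices. We know of no earlier proof of existence at bounded degree, and of no earlier lower bound for finding them in random graphs.

Gamarnik and Sudan \cite{GS} introduced overlap gaps as an obstruction to local algorithms. Rahman and Vir\'ag \cite{RV} and Wein \cite{Wein} used many correlated outputs to find, as $K\to\infty$, the largest density of independent sets that local and low-degree algorithms can reach. Limits of local algorithms for the maximum independent set at fixed degree are studied in \cite{IR}. These results concern the size of the set, whereas our theorem holds at every density. Lemma \ref{ent} below combines the replicas of \cite{RV} with the star--edge entropy inequality \cite{Bowen,BS}. The new ingredients are Propositions \ref{one} and \ref{many} and the way they are joined.

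\subsection{Economics and game theory}

In the game of \cite{BK}, agent $v$ chooses an effort $x_v\ge0$, and in suitable units its best response is $\max\{0,1-\sum_{u\in\partial v}x_u\}$. The equilibria with efforts in $\{0,1\}$ are the mISs, as in the discrete Best Shot game \cite{GGJVY}. An equilibrium is stable if iterated best responses return to it after every small perturbation. The characterization of stable equilibria in \cite{BK} does not say whether they exist, or whether they can be approached from a distant starting point.

\subsection{Physics}

Zdeborov\'a and M\'ezard \cite{ZM} proposed locked constraint satisfaction problems as a source of very hard instances. Behrens et al.\ \cite{BAKZ} conjectured that states that are stable with a margin are hard to find. For partitions of random regular graphs they proved a gap between solutions when each flip forces at least three others, and treated the case of two forced flips heuristically. For dense models, there are hardness theorems for gapped states of the Sherrington--Kirkpatrick model \cite{HS} and for isolated solutions of the perceptron \cite{GHLS}. Our problem has two forced flips, and we do not assume that the output is isolated or frozen.

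\section{Stable equilibria: existence and accessibility}\label{results}

Let $\G$ be the configuration model: each of $N$ vertices has $K$ half-edges, and the half-edges are paired uniformly at random. Neighbors are counted with multiplicity. The degree is fixed and $N\to\infty$ with $KN$ even. Statements that hold with high probability (w.h.p.) for $\G$ also hold for the uniform simple $K$-regular graph \cite{Wormald}.

Let $\alpha_*=0.373\ldots$ be the root in $(0,2)$ of $\alpha\ln(2e/\alpha)=1$.

\begin{theo}\label{exist}
Fix $\alpha>0$, let $K$ be sufficiently large in terms of $\alpha$, and put $n=\lfloor\alpha\ln K\rfloor$. If $\alpha<\alpha_*$, then w.h.p.\ $\G$ has exponentially many mISs of order $n$. If $\alpha>\alpha_*$, then w.h.p.\ it has none. In particular, for all large $K$ there are w.h.p.\ exponentially many stable equilibria.
\end{theo}

A \emph{defect} of a configuration $\sigma\in\{0,1\}^N$ is an occupied vertex with an occupied neighbor, or an empty vertex with fewer than two occupied neighbors. The stable equilibria are the configurations without defects.

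An \emph{algorithm} maps $\G$ and an independent random seed to a configuration. A \emph{random switching} picks two half-edges of different edges uniformly at random and exchanges their partners. Let $\Delta$ be the Hamming distance between the outputs before and after a random switching, with the same seed. The algorithm has \emph{low sensitivity} if
\begin{equation}
\E\,\Delta^2=o(N).
\end{equation}
Its running time is not restricted.

\begin{theo}\label{main}
For every $K\ge3$ there is $\varepsilon_K>0$ such that the output of every algorithm of low sensitivity has w.h.p.\ at least $\varepsilon_KN$ defects.
\end{theo}

The output is therefore at distance at least $\varepsilon_KN/(K+1)$ from every mIS of order two or more. Appendix \ref{appC} derives the following special cases.

\begin{coroll}\label{cor}
Let $K\ge3$. Each of the following leaves w.h.p.\ at least $\varepsilon_KN$ defects on $\G$.
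\begin{itemize}
\item[A)] Any algorithm in which $\sigma_v$ depends only on the seed and on the labeled ball of radius $(\frac12-\delta)\log_{K-1}N$ around $v$, for fixed $\delta>0$.
\item[B)] Any dynamics of fixed range $R$, started independently of $\G$ and run for at most $c(K,R)N\ln N$ steps, where $c(K,R)>0$. Here a step picks a uniform vertex and updates the states in its ball of radius $R$, by a rule depending on that ball, its states, the time and the seed. Each $\sigma_v$ is a function of the final state of $v$.
\end{itemize}
Moreover, in every $\{0,1\}$-valued factor of i.i.d.\ on the $K$-regular tree, the root is a defect with probability at least $\varepsilon_K$.
\end{coroll}

Part B includes asynchronous best response in the continuous game followed by rounding. It also includes simulated annealing with any local energy, using single flips or the rearrangement moves of \cite{DPR}.

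\section{A cavity bound on the entropy}\label{cavity}

This section is deterministic, and its proofs are in Appendix \ref{appB}. We write $H$ for Shannon entropy, $h$ for binary entropy, and $\bar x=1-x$.

\subsection{Messages}

A \emph{star} with $D$ half-edges is a pair $(\sigma,A)$. Here $\sigma$ is the state of the center, and $A\subseteq\{1,\dots,D\}$ lists the half-edges leading to occupied vertices. The star is \emph{valid} if it is $(1,\emptyset)$, or $(0,A)$ with $|A|\ge2$.

A half-edge has three possible states: center occupied, neighbor occupied, or neither. We write their probabilities as $\mu=(a,b,c)$. Seen from the other end of the edge, the law is $\mu^T=(b,a,c)$. A \emph{message} is a vector $m$ of nonnegative weights for the three states, and $\langle\mu,\ln m\rangle$ is the mean of $\ln m$ under $\mu$. We use the messages
\begin{equation}
\mathbf e=(1,0,1),\qquad \mathbf u(w)=(w,\sqrt{1-w^2},0),\qquad \mathbf p(x)=(\sqrt{1-x^2},x,1-x).
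\end{equation}
The first describes a neighbor that is surely empty. The second describes a \emph{wire}, a neighbor that is always opposite to the center, as on an alternating path. Let $\mathcal M=\{\gamma\mathbf e+\bar\gamma\mathbf u(w):\gamma,w\in[0,1]\}$ and define
\begin{equation}
\Psi(\mu)=\max_{m\in\mathcal M}\langle\mu,\ln m\rangle,\qquad
\Psi^\circ(\mu)=\max_{0\le x\le1}\langle\mu,\ln\mathbf p(x)\rangle,\qquad
L(\mu)=\Psi^\circ(\mu)-\Psi(\mu).
\end{equation}
We call $L$ the \emph{load} of the half-edge.

\begin{lemma}\label{load}
The functions $\Psi$ and $\Psi^\circ$ are convex and continuous, and $-h(b)\le\Psi(\mu)\le0$. They satisfy
\begin{equation}\label{dual}
\Psi(\mu)+\Psi^\circ(\mu^T)=-H(\mu),\qquad L(\mu)=L(\mu^T)=-H(\mu)-\Psi(\mu)-\Psi(\mu^T).
\end{equation}
We have $0\le L\le h(b)$, and $L=0$ if $abc=0$. If $abc>0$, put $q=b/\bar a$ and $t=c/(\bar a\bar b)$. Then
\begin{equation}\label{bounds}
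\max\Big\{\frac{abt}{32},\ c\ln\frac1{4et}\Big\}\le L(\mu)\le\min\Big\{\frac{ab}{\bar a\bar b},\ \bar a\,h(q)\Big\}.
\end{equation}
\end{lemma}

The first identity in (\ref{dual}) is a case of entropy splitting for antiblocking sets \cite{CKLMS}. Norms were used to analyze annealed entropies of regular graphs in \cite{GSV}.

\subsection{Two local inequalities}

Let $\nu$ be a law on valid stars, with half-edge marginals $\mu_i$ and loads $L_i=L(\mu_i)$. Its \emph{capacity} is
\begin{equation}
\Gamma(\nu)=-H(\nu)-\sum_{i=1}^D\Psi(\mu_i).
\end{equation}
Suppose that the vertices of a graph carry laws $\nu_v$ that agree along the edges. By (\ref{dual}), their Bethe entropy is
\begin{equation}\label{bethe}
\sum_vH(\nu_v)-\sum_eH(\mu_e)=\sum_eL_e-\sum_v\Gamma_v .
\end{equation}
To make this negative we must assign the loads to the vertices without exhausting their capacities. First, a vertex can always carry one edge of its choice.

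\begin{prop}\label{one}
For every law $\nu$ on valid stars, $\Gamma(\nu)\ge\max_iL_i$. The inequality is strict if $\max_iL_i>0$.
\end{prop}

This handles forests, where each vertex carries the edge to its parent. Second, if the loads are small, the two ends of each edge can share it with room to spare, whatever the shape of the graph.

\begin{prop}\label{many}
For every $D\ge3$ there are $\eta,\zeta\in(0,1)$ and weights $\omega_i(\nu)\ge0$ with the following properties.
\begin{itemize}
\item[A)] $\Gamma(\nu)\ge\sum_i\omega_i(\nu)L_i$ for every law $\nu$ on valid stars.
\item[B)] If half-edge $i$ of $\nu$ has law $\mu$, half-edge $i'$ of $\nu'$ has law $\mu^T$, and $0<L(\mu)\le\zeta$, then $\omega_i(\nu)+\omega_{i'}(\nu')\ge1+\eta$.
\end{itemize}
\end{prop}

In our application the loads are small only on average. Large loads then lie on a small set of vertices, whose neighborhood in $\G$ is nearly a forest. We will use Proposition \ref{one} near this set, Proposition \ref{many} far from it, and a slowly varying mixture in between.

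\section{Algorithms of low sensitivity}\label{algo}

\subsection{Rewiring a few edges}

Suppose that Theorem \ref{main} fails for some $K$. As shown in Appendix \ref{appC}, there are then deterministic algorithms, along a sequence $N\to\infty$, which always output independent sets and satisfy
\begin{equation}\label{assume}
\E\,\Delta^2=o(N),\qquad \E[\text{number of defects}]=o(N).
\end{equation}
Let $\rho$ be the expected density of the output and $\mu_*=(\rho,\rho,1-2\rho)$. Counting edges gives $K\rho\ge2\bar\rho-o(1)$. Also $\rho$ is bounded away from $1/2$, because the independence ratio of $\G$ is \cite{Bol}. Thus $L(\mu_*)$ is bounded away from zero.

Let $\pi$ be a uniform ordering of the half-edges, and let $\G(\pi)$ pair positions $2j-1$ and $2j$ for all $j$. Fix $0\le k\le KN/2$. The first $2k$ half-edges are \emph{free}, and the edges formed by the others are \emph{kept}. Run the algorithm on $\G(\pi\phi)$, where $\phi$ is an independent uniform permutation of the first $2k$ positions. Let $\nu_v$ be the law of the star of $v$ conditional on $\pi$. These laws agree along kept edges. The mean law of a free half-edge is $\mu_*$, since the rewired edges form a uniform $k$-subset of the edges of $\G(\pi\phi)$.

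\begin{lemma}\label{ent}
Under (\ref{assume}), uniformly in $k$,
\begin{equation}\label{entineq}
\E\Big[\sum_vH(\nu_v)-\sum_{e\ {\rm kept}}H(\mu_e)\Big]-kH(\mu_*)\ge-o(N).
\end{equation}
For every continuous function $F$, the average $N^{-1}\sum_vF(\nu_v)$ has variance $o(1)$, and its mean changes by $o(1)$ when $k$ increases by one.
\end{lemma}

\subsection{Proof of Theorem \ref{main}}

\emph{Loads exceed capacities.} Give each vertex two virtual half-edges, which belong to $A$ exactly when the vertex is a defect. Then $\nu_v$ becomes a law on valid stars with $D=K+2$, with unchanged entropy. By (\ref{assume}), concavity of $h$ and the bound $|\Psi|\le h(b)$, the virtual half-edges contribute $o(N)$ to the expected sum of $\Psi$.

A \emph{link} is a kept edge or a free half-edge. Let $\Lambda$ be the total load of the links. On free half-edges write $-\Psi=L-\Psi^\circ$. By convexity and (\ref{dual}), the expected sum of $\Psi^\circ$ over them is at least $2k\Psi^\circ(\mu_*)=k[L(\mu_*)-H(\mu_*)]$. Computing as in (\ref{bethe}), we turn (\ref{entineq}) into
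\begin{equation}\label{first}
\E\sum_v\Gamma_v+kL(\mu_*)\le\E\Lambda+o(N).
\end{equation}

\emph{Choice of constants.} Take $\eta,\zeta$ from Proposition \ref{many}. By Proposition \ref{one} and compactness there is $\delta_0\in(0,1)$ such that $\Gamma\ge\max_iL_i+2\delta_0$ whenever $\max_iL_i\ge\zeta$. We may also assume $L(\mu_*)\ge2\delta_0$. Put $\theta=\sqrt{1+\eta}-1$, and choose integers $r$ and $g$ with
\[
f_0:=(1+\theta)^{-r}\le\delta_0/8,\qquad 3K^{r+1}/g\le\delta_0/8 .
\]
Let $\kappa>0$ be sufficiently small in terms of these constants.

Let $\Lambda'$ be the total load of all $KN$ real half-edges, so $\Lambda\le\Lambda'\le2\Lambda$. The quantity $(\E\Lambda'+k)/N$ vanishes at $k=0$, exceeds $1$ at $k=KN/2$, and moves in steps of $o(1)$ by Lemma \ref{ent}. Choose $k$ so that
\begin{equation}\label{tune}
\E\Lambda'+k=(\kappa+o(1))N .
\end{equation}
By the same lemma, $\Lambda'+k\le2\kappa N$ w.h.p.

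\emph{The exceptional region.} Let $B_1$ be the set of vertices with a link of load greater than $\zeta$. Let $B$ consist of $B_1$ and the vertices with a free half-edge. Then $|B|\le Y:=|B_1|+2k\le\Lambda'/\zeta+2k$. Measure distances along kept edges, and let $W$ be the set of vertices within distance $r$ of $B$. Thus $|W|\le K^{r+1}Y$.

In each component of the kept graph induced on $W$, choose a spanning tree. Root it at a vertex with a free half-edge if there is one. Every other vertex \emph{selects} the edge to its parent, and the root selects one free half-edge if it has any. Let $U$ count the unselected links among the free half-edges and the kept edges inside $W$. We claim that
\begin{equation}\label{unsel}
\E U\le\tfrac14\delta_0\,\E Y+o(N).
\end{equation}

We use two standard facts about $\G$ \cite{Wormald,HLW}. The expected number of cycles of any fixed length is bounded. Also, for some $\rho_0=\rho_0(K,g)>0$, w.h.p.\ every set of $j\le\rho_0N$ vertices spans at most $(1+1/g)j$ edges. For small $\kappa$ we have $|W|\le\rho_0N$ w.h.p.

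Apply the second fact to the union of the components that contain a cycle. Their edges outnumber their vertices by at most $|W|/g$. Apart from those with a cycle shorter than $g$, there are at most $|W|/g$ such components. So w.h.p.\ at most $2|W|/g+o(N)$ kept edges are counted in $U$.

Call a free half-edge \emph{lonely} if no other lies within distance $2g$. Given $\G(\pi)$, the free half-edges come from a uniform set of $k$ edges. Hence the expected number that are not lonely is at most $2k\cdot2\kappa K^{2g+2}+O(1)$, which is at most $2k\delta_0/8+O(1)$ for small $\kappa$. If a lonely half-edge is unselected, its component contains another free half-edge. It therefore has at least $g$ vertices of $W$ within distance $g-1$. These vertex sets are disjoint, so at most $|W|/g$ lonely half-edges are unselected. Adding the three contributions gives (\ref{unsel}).

\emph{Capacities exceed loads.} Put $f_v=\min\{1,(1+\theta)^{{\rm dist}(v,B)-r}\}$. Mixing the two propositions gives
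\begin{equation}
\Gamma_v\ge f_v\sum_i\omega_i(\nu_v)L_{v,i}+(1-f_v)L^{\rm sel}_v+\delta_0\mathbf 1[v\in B_1],
\end{equation}
where $L^{\rm sel}_v$ is the load selected by $v$, or zero if $v$ selects nothing. Sum over $v$, and consider the coefficient of a link with positive load.
\begin{itemize}
\item A kept edge not inside $W$ has load at most $\zeta$, and $f=1$ at both ends. Its coefficient is at least $1+\eta$.
\item A kept edge of load at most $\zeta$ selected by $v$ has $f\ge f_v/(1+\theta)$ at both ends. Its coefficient is at least $1-f_v+f_v(1+\eta)/(1+\theta)=1+\theta f_v$.
\item Any other selected link is selected by a vertex of $B$. There are at most $Y$ of these, and each has coefficient at least $1-f_0$.
\end{itemize}
At most $U$ links remain, and all loads are at most one. Therefore
\[
\sum_v\Gamma_v\ge(1+\theta f_0)\Lambda+\delta_0|B_1|-2f_0Y-2U .
\]
Insert this into (\ref{first}), and use $kL(\mu_*)\ge2k\delta_0$, $2f_0\le\delta_0/4$ and (\ref{unsel}). We obtain
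\[
\theta f_0\,\E\Lambda+\tfrac14\delta_0\,\E Y\le o(N).
\]
Since $\Lambda\ge\Lambda'/2$ and $Y\ge2k$, this contradicts (\ref{tune}). \fine

\section{Conclusions and outlook}\label{concl}

On a random regular network of large degree, the public goods game has exponentially many stable equilibria. At no degree $K\ge3$ can an algorithm of low sensitivity come close to one. Ordinary equilibria take a single sweep of best responses, so the requirement of a second occupied neighbor changes the algorithmic problem completely.

Several questions remain. We have not proved the prediction of \cite{DPR} that existence starts exactly at $K=5$, and our proof gives no useful numerical value of $\varepsilon_K$. We do not know whether a global polynomial-time algorithm can succeed, for instance by building long wires on purpose. Finally, strict majority partitions at even degree \cite{BAKZ} also have two forced flips, and it would be interesting to extend Proposition \ref{many} to them.

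\appendix

\section{Moment calculations: proof of Theorem \ref{exist}}\label{appA}

In estimates that do not involve $N$, the symbol $o(1)$ refers to $K\to\infty$. Let $X$ count the mISs of order $n$ and size $\rho N$. Put $q=\rho/\bar\rho$ and $\mu=(\rho,\rho,1-2\rho)$. If $Kq=(\beta+o(1))\ln K$ with $\beta>\alpha$, then
\begin{equation}\label{tail}
\Pr[{\rm Bin}(K,q)<n]=K^{-\beta+\alpha\ln(e\beta/\alpha)+o(1)} .
\end{equation}

A \emph{labeling} gives each vertex the star $(1,\emptyset)$ or a star $(0,A)$ with $|A|\ge n$, so that the half-edge states have empirical law $\mu$. Then $X$ counts the labelings \emph{consistent} with $\G$, meaning that every edge joins a state to its reverse. We use the following consequence of Stirling's formula, also for tuples of states. If $2j$ half-edges carry states with empirical law $M$, the probability that a uniform pairing is consistent is either zero or
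\begin{equation}\label{pair}
\exp[-jH(M)+O(\ln(j+1))].
\end{equation}

\emph{Nonexistence.} We may assume $\alpha_*<\alpha<1$. W.h.p.\ all independent sets have $\rho\le2\ln K/K$ \cite{Bol}. For these densities, (\ref{tail}) with $\beta=2$ gives $P_n:=\Pr[{\rm Bin}(K,q)\ge n]\le1-K^{-1+\delta}$ for some $\delta>0$. There are at most $e^{N[h(\rho)+K\bar\rho h(q)]}P_n^{\bar\rho N}$ labelings, and $H(\mu)\ge2\bar\rho h(q)$. Thus $\E X\le N^{O(1)}\exp(N[h(\rho)-\bar\rho K^{-1+\delta}])$, which is exponentially small for large $K$. Now sum over the sizes.

\emph{First moment.} For $\alpha<\alpha_*$, choose $\beta\in(1,2)$ and $\delta>0$ with $\beta-\alpha\ln(e\beta/\alpha)>1+3\delta$. Let $\rho N=\lfloor\beta N\ln K/K\rfloor$. Let $\nu_0$ be the law of a random set $A$ with independent inclusion probabilities $\hat q$, conditioned on $|A|\ge n$. By (\ref{tail}) and continuity, some $\hat q\in[q(1-K^{-1-3\delta}),q]$ gives $\E|A|=Kq$.

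Relative to independent Bernoulli$(q)$ bits, $\nu_0$ has density proportional to $f(A)=\mathbf 1[|A|\ge n]e^{-\lambda|A|}$, where $0\le\lambda\le3K^{-1-3\delta}$. Under the Bernoulli law,
\begin{equation}\label{twobits}
\E[1-f\mid\text{the values of any two bits}]\le\epsilon:=K^{-1-2\delta}.
\end{equation}
Let $\nu$ give the star $(1,\emptyset)$ with probability $\rho$, and otherwise $(0,A)$ with $A\sim\nu_0$. A uniform labeling has the law $\nu^{\otimes N}$ conditioned on two counts being equal to their means. The local limit theorem and (\ref{pair}) give $\ln\E X=Ns+O(\ln N)$, where
\[
s=H(\nu)-\tfrac K2H(\mu)=h(\rho)-(1+o(1))\tfrac K2\rho^2-O(\epsilon)=\big(\beta-\tfrac{\beta^2}2+o(1)\big)\frac{\ln^2K}K>0 .
\]

\emph{Exponent of the second moment.} Let $\Pi$ be a law on pairs of allowed stars, and let $M$ be the joint law of the two states of a uniform half-edge. Assume that $M$ has marginals $\mu$ and is invariant under reversal. Let $I_V$ be the mutual information of the two centers, and $I_E=\KL(M\|\mu\otimes\mu)$. We show that
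\begin{equation}\label{second}
\tfrac K2I_E-\KL(\Pi\|\nu\otimes\nu)\le-\big(\tfrac{2-\beta}4-o(1)\big)I_E .
\end{equation}

Condition on the two centers, and let $y_i$ be the pair of bits on half-edge $i$. Let $p$ and $p_0$ be the average laws of $y_i$ under $\Pi$ and $\nu\otimes\nu$. Write $\E_0$ for expectation under $p_0^{\otimes K}$. The conditioned $\nu\otimes\nu$ has density $\tilde f/\E_0\tilde f$, where $\tilde f$ is a product of at most two copies of $f$.

Put $z=p/p_0-1$, $\Phi=\prod_i(1+z(y_i))$ and $S=\sum_iz(y_i)$. Let $S_+$ and $S_-$ be the sums of the positive and negative parts of the $z(y_i)$. Then $\Phi\ge(1+S_+)(1-S_-)$, while $\E_0[\tilde fS]=0$ and $\E_0[1+S-\Phi]=0$. If $d$ is the total variation distance between $p$ and $p_0$, then (\ref{twobits}) gives
\[
\frac{\E_0[\tilde f\Phi]}{\E_0\tilde f}-1=\frac{\E_0[(1-\tilde f)(1+S-\Phi)]}{\E_0\tilde f}\le2\,\E_0[(1-\tilde f)S_+S_-]\le4\epsilon K^2d^2 .
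\]
The left side is also at most $4\epsilon$.

The law $p_0$ has mass at most $2q$ outside $(0,0)$. Cauchy--Schwarz and $\KL(p\|p_0)\ge\sum(\sqrt p-\sqrt{p_0})^2$ give $d^2\le(8q+2d)\KL(p\|p_0)$. Treating $d\le q$ and $d>q$ separately, we get $\min\{1,K^2d^2\}\le10K^2q\,\KL(p\|p_0)$. Note that $\epsilon K^2q=o(1)$. The variational formula for relative entropy, with test function $\ln\Phi$, now bounds the conditional relative entropy of $\Pi$ below by $(K-o(1))\KL(p\|p_0)$. Averaging over the centers,
\begin{equation}\label{sa}
\KL(\Pi\|\nu\otimes\nu)\ge I_V+(K-o(1))(I_E-I_V).
\end{equation}

Let $\tau$ be the correlation coefficient of the centers. Their joint density relative to independence is $1+\tau\chi^1\chi^2$, where $\chi$ is the standardized occupation. Under $\mu$ the two ends of an edge have correlation $-q$. Testing $M$ against the product of this density at the two ends gives $I_E\ge2I_V-\ln(1+\tau^2q^2)$.

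Let $\varphi(y)=(1+y)\ln(1+y)-y$. Since $\varphi(y)/y^2$ is decreasing, the event that both centers are occupied gives
\[
I_V\ge\rho^2\varphi(\tau/q)\ge\rho^2\tau^2\varphi(1/q)\ge\tau^2\rho\,(\ln(1/\rho)-1).
\]
Hence $I_E\ge[2-(\beta+o(1))/K]I_V$. Together with (\ref{sa}), this proves (\ref{second}).

\emph{Constant of the second moment.} We have $\E X^2/(\E X)^2=\E\,w(M)$, where $M$ now comes from two independent uniform labelings. The weight $w(M)$ is the probability that both are consistent, divided by the square of the probability that one is.

Let $V$ be the plane of centered functions in $L^2(\mu)$. Let $J$ be reversal on $V$, and let $T$ be conditional expectation from one half-edge of a $\nu$-star to another. Write $M=(\mu\otimes\mu)(1+y/\sqrt{KN})$ with $y\in V\otimes V$. By (\ref{pair}) and (\ref{second}), the region $|y|>\ln N$ contributes a vanishing amount.

In the remaining region, $w$ is supported on $V_+=\{y:(J\otimes J)y=y\}$, where it is asymptotically proportional to $e^{|y|^2/4}$. The local limit theorem for moderate deviations \cite{Richter} gives Gaussian probabilities for $y$, with covariance $\Sigma=I+(K-1)T\otimes T$. Since single bits of a star can be changed, the only arithmetic restriction is that $K$ divides the number of half-edges with both centers occupied. This multiplies point probabilities by $K$ and thins the lattice in $V_+$ by $K$, so it has no net effect.

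For arbitrary assignments of states to half-edges with empirical law $\mu$, the same calculation holds with $\Sigma=I$. In that case $\E w=1$, because all pairings have equally many consistent assignments. We divide the two Gaussian integrals, which converge by (\ref{second}). Writing $(\cdot)_+$ for compression to $V_+$,
\begin{equation}\label{ratio}
\frac{\E X^2}{(\E X)^2}\to\big[\det\Sigma\,\det(2\Sigma^{-1}-I)_+\big]^{-1/2}=\det\big(I-(K-1)\,TJ\otimes TJ\big)^{-1/2}.
\end{equation}
For the last equality, let $P_\pm$ project onto $V_+$ and its complement, and use $\Sigma[(2\Sigma^{-1}-I)P_++P_-]=I-(\Sigma-I)(P_+-P_-)$.

\emph{Short cycles.} We use small subgraph conditioning \cite{RW,Janson} in the following form. The numbers of $l$-cycles in $\G$ are asymptotically independent Poisson variables with means $\lambda_l=(K-1)^l/(2l)$. Suppose that after reweighting by $X/\E X$ the same holds with means $\lambda_l(1+\delta_l)>0$, and that $\E X^2/(\E X)^2\to\exp\sum_l\lambda_l\delta_l^2<\infty$. Then $X/\E X$ converges in law to an almost surely positive variable.

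The reweighted graph is a uniform consistent pairing of a uniform labeling. A half-edge in state $x$ is joined to a given half-edge in the reverse state with probability asymptotic to $1/(KN\mu(x))$. Summing over the states around disjoint cycles gives the Poisson factorial moments, with $\delta_l={\rm tr}(TJ)^l$. Cycles of empty vertices show that $1+\delta_l>0$.

In an orthonormal basis of $V$ starting with $\chi$, we have $T={\rm diag}(1,\tau_0)$, where $\tau_0$ is the correlation of two bits under $\nu_0$. By (\ref{twobits}), $|\tau_0|\le q^2$. Thus $TJ$ has trace $-q(1-\tau_0)$ and determinant $-\tau_0$, and its eigenvalues have modulus at most $3q<K^{-1/2}$. So $\sum_l\lambda_l\delta_l^2$ converges, and its exponential equals (\ref{ratio}). Hence $X=e^{Ns+o(N)}$ w.h.p. \fine

\section{Proof of the results of Section \ref{cavity}}\label{appB}

Products and quotients of messages are taken entrywise. The \emph{mass} of a message is the sum of its entries.

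\bigskip\noindent{\bf Proof of Lemma \ref{load}:}
Define $w,x\in[0,1]$ by $w(w+c)=a$ and $x(x+c)=b$. Put $\gamma=c/(1-w)$, with $\gamma=1$ if $a=1$. Then $w+c\le1$ and
\begin{equation}\label{wx}
a\le w\le\sqrt a,\qquad \bar a\le1-w^2=\bar a+cw\le2\bar a,\qquad \bar\gamma(1-w^2)=b .
\end{equation}
The same relations, with $a$ and $b$ exchanged, hold for $x$ and $\gamma'=c/(1-x)$.

For every $y$, the product $\mathbf e\,\mathbf p(y)^T$ has mass one, and $\mathbf u(\cdot)\,\mathbf p(y)^T$ has mass at most one. By Gibbs' inequality, $\Psi(\mu)+\Psi^\circ(\mu^T)\le-H(\mu)$. Equality holds because $(\gamma\mathbf e+\bar\gamma\mathbf u(w))\,\mathbf p(w)^T=\mu$. This proves (\ref{dual}). It also shows that $\gamma\mathbf e+\bar\gamma\mathbf u(w)$ attains $\Psi(\mu)$, and that $\mathbf p(x)$ attains $\Psi^\circ(\mu)$. Both functions are suprema of linear functions, hence convex and lower semicontinuous. By (\ref{dual}) they are continuous.

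The message $\bar b\mathbf e+b\mathbf u(0)=(\bar b,b,\bar b)$ gives $\Psi(\mu)\ge-h(b)$. So $L$ is at most the mutual information of the two ends of the edge. This is at most $h(b)$, and at most their $\chi^2$ divergence from independence, which is $ab/(\bar a\bar b)$.

By (\ref{dual}), $L$ is the minimum of $\langle\mu,\ln(\mu/\tilde\mu)\rangle$ over $\tilde\mu=m\,m'^T$ with $m,m'\in\mathcal M$. Take $m=\bar q\mathbf e+q\mathbf u(\sqrt{\bar b})$ and $m'=c\mathbf e+\bar c\mathbf u(\sqrt{b/\bar c})$. Since $\bar b\bar c\ge a$, we get $\tilde\mu\ge(a,qb,\bar qc)$, and so $L\le\bar ah(q)$. By symmetry and continuity, $L\le0$ whenever $abc=0$.

For the lower bounds take the optimal $m,m'$. The four products $\mathbf e\mathbf e^T$, $\mathbf u(w)\mathbf e^T$, $\mathbf e\mathbf u(x)^T$ and $\mathbf u(w)\mathbf u(x)^T$ have masses
\[
1,\qquad\sqrt{1-w^2},\qquad\sqrt{1-x^2},\qquad w\sqrt{1-x^2}+x\sqrt{1-w^2},
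\]
all at most one. Hence $L\ge1-{\rm mass}(\tilde\mu)\ge0$. By symmetry assume $a\ge b$. If $a\ge1/8$, the second product gives
\[
L\ge\bar\gamma\gamma'\frac{w^2}2\ge\frac b{2\bar a}\cdot\frac c{\bar b}\cdot\frac{a^2}2\ge\frac{abt}{32}.
\]
If $a<1/8$, then $w,x\le1/6$, and the fourth product gives $L\ge\frac23\bar\gamma\bar\gamma'\ge\frac23ab$. This suffices because $t\le1$.

Finally, the first two states contribute at least $a+b-1=-c$ to $\langle\mu,\ln(\mu/\tilde\mu)\rangle$. The third contributes $c\ln[(1-w)(1-x)/c]$, which is at least $c\ln(1/4t)$ by (\ref{wx}). \fine

\bigskip
Both propositions use the following estimate. For messages $m_1,\dots,m_D$, let $Z$ be the sum over valid stars of the product of the half-edge weights. Gibbs' inequality says that
\begin{equation}\label{gibbs}
H(\nu)+\sum_i\langle\mu_i,\ln m_i\rangle\le\ln Z .
\end{equation}
Write $\mu_i=(a,b_i,c_i)$, with parameters $w_i,x_i,\gamma_i$ as above. Given a set $P$ of half-edges, use $\mathbf p(x_i)$ on $P$ and $\gamma_i\mathbf e+\bar\gamma_i\mathbf u(w_i)$ elsewhere. Let $R$ contain each $i\notin P$ with probability $\bar\gamma_i$, and let $X$ contain each $i\in P$ with probability $x_i$, all independently. Expanding $Z$ gives
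\begin{equation}\label{expand}
\sum_{i\in P}L_i-\Gamma\le\ln\E\,z(R),\qquad
z(R)=\prod_{i\in R}w_i\prod_{i\in P}\sqrt{1-x_i^2}+\Pr\big[|X|\ge2-|R|\,\big|\,R\big]\prod_{i\in R}\sqrt{1-w_i^2}.
\end{equation}
Each term of $z(R)$ is at most one. If $|R|\ge2$, then $z(R)\le\prod_Rw_i+\prod_R\sqrt{1-w_i^2}\le1$ by Cauchy--Schwarz.

\bigskip\noindent{\bf Proof of Proposition \ref{one}:}
Take $P=\{j\}$. Then $z(\emptyset)=\sqrt{1-x_j^2}$ and $z(\{i\})=w_i\sqrt{1-x_j^2}+x_j\sqrt{1-w_i^2}$ are at most one. So $\Gamma\ge L_j$.

If $L_j>0$, then $a,b_j,c_j>0$. Since stars are valid, $c_j>0$ forces $b_i>0$ for two other half-edges. Hence $|R|\ge2$ with positive probability. In that event $z(R)<1$, because $x_j>0$ and all $w_i>0$. \fine

\bigskip\noindent{\bf Proof of Proposition \ref{many}:}
Put $\eta=(4D)^{-4}$. If $a\in\{0,1\}$, all loads vanish and we take $\omega=0$. Assume $0<a<1$, and define $q_i,t_i$ as in Lemma \ref{load}. That lemma and Proposition \ref{one} give
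\begin{equation}\label{qt}
a\bar a\,q_it_i\le32\Gamma,\qquad t_i\ge1-q_i .
\end{equation}
Call a set $P$ of half-edges \emph{admissible} if $\sum_{i\in P}L_i\le(1+\eta)\Gamma$.

For small $\xi$, call $\nu$ a \emph{$\xi$-wire} if $q_it_i\le\xi^2$ for all $i$. Its half-edges with $q_i\le\xi$ are \emph{light}, and the others are \emph{tight}. A tight half-edge has $t_i\le\xi$. Using $\bar a\bar b_i=c_i+ab_i$, (\ref{wx}) and (\ref{bounds}), it satisfies
\begin{equation}\label{tight}
q_i\ge1-\xi,\qquad c_i\le2\xi a,\qquad\gamma_i\le2c_i/\bar a\le2\xi,\qquad c_i\le\Gamma/\ln(1/4e\xi).
\end{equation}
Validity gives $\sum_iq_i\ge2$, so at least two half-edges are tight. Call them $1$ and $2$.

\smallskip
\emph{Step 1: for small $\xi$, the light half-edges of a $\xi$-wire form an admissible set.}
Let $P$ be this set, so $x_i\le\sqrt{\xi\bar a}$ on $P$. The second term of $z(R)$ is at most $\sqrt{2\bar a}\sum_Px_i$ if $|R|=1$, and at most $(\sum_Px_i)^2$ if $R=\emptyset$. Both bounds are at most $2D\sqrt\xi\,\bar a$. Also $\Pr[|R|\le1]\le\gamma_1+\gamma_2$. By (\ref{expand}) and (\ref{tight}),
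\[
\sum_{i\in P}L_i-\Gamma\le4D\sqrt\xi\,(c_1+c_2)\le\eta\Gamma .
\]

\emph{Step 2: for small $\xi$, the set of all half-edges of a $\xi$-wire with $a\le1/2$ is admissible.}
We first show that $aq_i\le128\Gamma$ for $i\ge3$. For light $i$ this follows from (\ref{qt}). For tight $i$, take $P=\emptyset$ in (\ref{expand}), so that always $z\le1$. With probability at least $1/2$ the set $R$ contains $1,2,i$. Since $a/2\le w_i^2\le1/2$, we then have $z\le\max\{w_i,\sqrt{1-w_i^2}\}\le1-a/4$. Thus $\Gamma\ge a/8$, which is enough.

Let $Q=\sum_{i\ge3}q_i$. If $Q=0$, all loads vanish. Otherwise put $y=\delta Q$, with $\delta\le1/(2D)$ to be chosen. By (\ref{dual}), $\Psi^\circ(\mu_i)\le\langle\mu_i,\ln(\mu_i/m'^T)\rangle$ for every $m'\in\mathcal M$. Take $m'=y\mathbf e+\bar y\mathbf u(\sqrt{\bar a})$ for $i=1,2$, and $m'=\bar a\mathbf e+a\mathbf u(0)$ for $i\ge3$. The quotients $\mu_i/m'^T$ are at most
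\[
\big(\sqrt a/\bar y,\ \sqrt{\bar a},\ c_i/y\big)\quad(i=1,2),\qquad(1,q_i,1-q_i)\quad(i\ge3).
\]
Apply (\ref{gibbs}) to these messages, sorting the stars with empty center by $A\cap\{1,2\}$:
\[
\sum_iL_i-\Gamma\le\ln\Big[\frac a{\bar y^2}+\bar a+\frac{(c_1+c_2)Q}y+\frac{c_1c_2Q^2}{y^2}\Big]\le6\delta aQ+\frac{2(c_1+c_2)}{\delta^2}.
\]
The first term is at most $768D\delta\Gamma$. Choose $\delta$ small, and then $\xi$ small. By (\ref{tight}) the total is at most $\eta\Gamma$.

\smallskip
\emph{Step 3: if $2Ma\le1$ and $P=\{i:\bar b_i\le Ma\}$, then $\sum_PL_i\le\Gamma+(2Ma)^{3/2}$.}
For $|P|\le1$ use Proposition \ref{one}. On $P$ we have $1-x_i^2\le2Ma$. If $|P|\ge3$, then $z(R)\le1+(2Ma)^{3/2}$. If $|P|=2$, then $z(\emptyset)\le1$ by Cauchy--Schwarz. For $i\in R$ we have $z(R)\le2Ma\,w_i+\sqrt{1-w_i^2}\le\sqrt{1+(2Ma)^2}$. In each case (\ref{expand}) gives the claim.

\smallskip
\emph{Step 4: four classes of laws.}
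Fix $\xi_1$ so that Steps 1 and 2 hold for all $\xi\le\xi_1$. Choose $\xi_2\le\xi_1$ with $4h(\xi_2)\le\eta\xi_1^2/(64D)$.

Class 1 consists of the $\xi_1$-wires with $a\le1/2$, and class 2 of the $\xi_2$-wires with $a>1/2$. All other laws are \emph{rough}. By (\ref{qt}), a rough law has $\Gamma\ge a\bar a\xi_2^2/32$, and $\Gamma\ge a\bar a\xi_1^2/32$ if $a\le1/2$.

Put $C=64D/(\eta\xi_2^2)$, and choose $M$ so that $h(q)<1/(2C)$ for $q<1/M$. Choose $a_0<1/2$ so small that the set in Step 3 is admissible for every rough law with $a\le a_0$. These laws form class 3, and the other rough laws form class 4. Finally choose $\zeta$ with $2C\zeta\le a_0$ and $16C^2\zeta<1$.

A law in class 1 \emph{owns} all its half-edges. In class 2 it owns the light ones, in class 3 those of Step 3, and in class 4 none. The owned set is always admissible. Call half-edge $i$ \emph{negligible} if $L_i\le\eta\Gamma/(2D)$.

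Consider an edge as in B), negligible at neither end. We claim that both ends own it, or that it is owned by an end whose class is strictly smaller than that of the other.
\begin{itemize}
\item If one end is in class 1, the claim is immediate.
\item Suppose that the smaller class is 2, and let $(a,b,c)$ be the law seen from that end. Then $b<1/2$, so the other end is rough. If the half-edge were tight, (\ref{bounds}) would give $L\le\bar ah(\xi_2)\le4b\bar b\,h(\xi_2)$, making it negligible at the other end. So it is light, and the end in class 2 owns it.
\item Suppose that both ends are rough, and name them so that $a\ge b$. Since the edge is not negligible, $a\bar a\le CL$ and $b\bar b\le CL$. Thus $b\le2CL\le a_0$, and the second end is in class 3. If $a\le1/2$, then $L\le4ab\le16C^2L^2<L$, which is impossible. So the first end is in class 4, and $\bar a\le2CL\le2C\bar ah(q)$. This gives $b/\bar a=q\ge1/M$, so the second end owns the edge.
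\end{itemize}

\emph{Step 5: the weights.}
For a law in class $j$ put $\lambda_j=(4D)^{j-1}\eta$ and
\[
\omega_i=(1-\lambda_j-2\eta)\,\mathbf 1[i\text{ owned}]+\lambda_j/D+2\cdot\mathbf 1[i\text{ negligible}].
\]
Admissibility and Proposition \ref{one} give $\sum_i\omega_iL_i\le[(1-\lambda_j-2\eta)(1+\eta)+\lambda_j+\eta]\Gamma\le\Gamma$, which is A).

Property B) is clear if the edge is negligible at one end or owned by both. Otherwise let $j$ be the class of its owner. By Step 4 the two weights sum to at least $1-\lambda_j-2\eta+\lambda_{j+1}/D=1+3\lambda_j-2\eta\ge1+\eta$. \fine

\section{Sensitivity and concentration}\label{appC}

The spectral gap of random transpositions \cite{DS} gives the following inequality. If $\pi$ is a uniform permutation of $j$ objects and $\tau$ is a uniform transposition, then every function $F$ satisfies
\begin{equation}\label{poinc}
{\rm Var}\,F(\pi)\le\tfrac j4\,\E[F(\pi)-F(\pi\tau)]^2 .
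\end{equation}
Fix a permutation $\phi$ and a transposition $\tau$ of positions. Then $\G(\pi\phi\tau)$ either equals $\G(\pi\phi)$ or is distributed as a random switching of it. The same holds for $\G(\pi\tau\phi)$, since $\phi^{-1}\tau\phi$ is a transposition. A switching changes at most $(K+1)\Delta+4$ stars of the output.

\bigskip\noindent{\bf Reduction to (\ref{assume}):}
If Theorem \ref{main} fails, then for every $\varepsilon>0$ some algorithm of low sensitivity has fewer than $\varepsilon N$ defects with probability bounded below, for infinitely many $N$. By Markov's inequality we can fix the seed and keep both properties. By (\ref{poinc}) the fraction of defects then has variance $o(1)$, so its mean is at most $\varepsilon+o(1)$. A diagonal choice with $\varepsilon\to0$ gives (\ref{assume}).

Finally, empty every occupied vertex that has an occupied neighbor. The output becomes independent. The number of defects grows by a factor of at most $K+1$, and $\Delta$ becomes at most $(K+1)\Delta+4$. \fine

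\bigskip\noindent{\bf Proof of Lemma \ref{ent}:}
Fix $l$, and run the algorithm on $\G(\pi\phi_1),\dots,\G(\pi\phi_l)$, where the $\phi_j$ are independent copies of $\phi$. Give each vertex a type, consisting of its $l$ stars and its set of free half-edges. Let $\Theta$ be the empirical law of the types. The Efron--Stein inequality, with (\ref{poinc}) applied to each of $\pi,\phi_1,\dots,\phi_l$, shows that every entry of $\Theta$ has variance $O((1+\E\Delta^2)/N)=o(1)$.

The law $\Theta$ determines three other empirical laws: $\Pi$ for the $l$-tuples of stars, $M$ for the $l$-tuples of states on kept half-edges, and $M_j$ for the states on free half-edges in run $j$. Given the set of free half-edges, at most $e^{NH(\Pi)}$ assignments of stars have law $\Theta$. The kept pairing and the $l$ free pairings are independent and uniform. By (\ref{pair}) and a union bound over the polynomially many $\Theta$, w.h.p.
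\[
NH(\Pi)-(KN/2-k)H(M)-k\sum_jH(M_j)\ge-\sqrt N .
\]
The left side divided by $N$ is a uniformly continuous function of $\Theta$. So we may replace each law by its mean, with an error $o(N)$.

Now $\E M_j=\mu_*$, and concavity gives $(KN/2-k)H(\E M)\ge l\,\E\sum_eH(\mu_e)$. The law $\E\Pi$ is a mixture of the products $\nu_v^{\otimes l}$. The empirical distribution of an i.i.d.\ sample is a sufficient statistic, and here it takes at most $(l+1)^{2^K+1}$ values. Hence
\[
H(\E\Pi)\le\frac lN\,\E\sum_vH(\nu_v)+(2^K+1)\ln(l+1).
\]
Divide by $l$, let $N\to\infty$, and then let $l\to\infty$. This gives (\ref{entineq}).

Next, $N^{-1}\sum_v\nu_v^{\otimes l}=\E[\Pi\mid\pi]$ has variance $o(1)$. A uniform permutation of $2k+2$ positions can be obtained from one of $2k$ positions by multiplying it by at most two random transpositions. So $\E\Pi$ changes by $O((1+\E\Delta)/N)=o(1)$ when $k$ increases by one. This proves the remaining assertions for polynomial $F$. Uniform approximation extends them to continuous $F$. \fine

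\bigskip\noindent{\bf Proof of Corollary \ref{cor}:}
In A), a switching affects only vertices whose ball contains one of its endpoints. So $\Delta=O(N^{1/2-\delta})$.

In B), run the dynamics on both graphs with the same seed. Let $Y_t$ count the vertices that are endpoints of the switching or have different states at time $t$. Put $V=2K^{R+1}$. A step increases $Y_t$ with probability at most $VY_t/N$, and by at most $V$. Hence $\E Y_{t+1}^2\le(1+3V^3/N)\E Y_t^2$. Since $Y_0\le4$, after at most $N\ln N/(4V^3)$ steps we have $\E\Delta^2\le16N^{3/4}$.

Finally, a factor of i.i.d.\ can be approximated in probability by rules of finite radius. Such a rule can be run on $\G$, which is locally a tree, and its expected fraction of defects tends to its defect probability on the tree. Part A completes the proof. \fine

\begin{thebibliography}{99}
\bibitem{BK} Y. Bramoull\'e and R. Kranton, J. Econ. Theory {\bf 135}, 478 (2007).
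\bibitem{DPR} L. Dall'Asta, P. Pin and A. Ramezanpour, \emph{Statistical mechanics of maximal independent sets}, arXiv:0907.3309.
\bibitem{LN} R. Lyons and F. Nazarov, European J. Combin. {\bf 32}, 1115 (2011).
\bibitem{Nagy} Z. L. Nagy, \emph{On the number of $k$-dominating independent sets}, arXiv:1504.03224.
\bibitem{RVZ} J. Rybicki, O. Verbitsky and M. Zhukovskii, \emph{What can be computed in average anonymous networks?}, arXiv:2604.02192.
\bibitem{DSS} J. Ding, A. Sly and N. Sun, \emph{Maximum independent sets on random regular graphs}, arXiv:1310.4787.
\bibitem{GS} D. Gamarnik and M. Sudan, Ann. Probab. {\bf 45}, 2353 (2017).
\bibitem{RV} M. Rahman and B. Vir\'ag, Ann. Probab. {\bf 45}, 1543 (2017).
\bibitem{Wein} A. S. Wein, Math. Stat. Learn. {\bf 4}, 221 (2021).
\bibitem{IR} \emph{The independence ratio of random regular graphs and the limits of factors of iid}, arXiv:2612.51040.
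\bibitem{Bowen} L. Bowen, Groups Geom. Dyn. {\bf 4}, 419 (2010).
\bibitem{BS} \'A. Backhausz and B. Szegedy, \emph{On large girth regular graphs and random processes on trees}, arXiv:1406.4420.
\bibitem{GGJVY} A. Galeotti, S. Goyal, M. O. Jackson, F. Vega-Redondo and L. Yariv, Rev. Econ. Stud. {\bf 77}, 218 (2010).
\bibitem{ZM} L. Zdeborov\'a and M. M\'ezard, Phys. Rev. Lett. {\bf 101}, 078702 (2008).
\bibitem{BAKZ} F. Behrens, G. Arpino, Y. Kivva and L. Zdeborov\'a, \emph{(Dis)assortative partitions on random regular graphs}, arXiv:2202.10379.
\bibitem{HS} B. Huang and M. Sellke, \emph{Strong low degree hardness for stable local optima in spin glasses}, arXiv:2501.06427.
\bibitem{GHLS} S. Gong, B. Huang, S. Li and M. Sellke, \emph{Stable algorithms cannot reliably find isolated perceptron solutions}, arXiv:2604.00328.
\bibitem{Wormald} N. C. Wormald, \emph{Models of random regular graphs}, in Surveys in Combinatorics (Cambridge University Press, 1999).
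\bibitem{CKLMS} I. Csisz\'ar, J. K\"orner, L. Lov\'asz, K. Marton and G. Simonyi, Combinatorica {\bf 10}, 27 (1990).
\bibitem{GSV} A. Galanis, D. \v{S}tefankovi\v{c} and E. Vigoda, J. ACM {\bf 62}, 50 (2015).
\bibitem{Bol} B. Bollob\'as, Proc. Amer. Math. Soc. {\bf 83}, 433 (1981).
\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson, Bull. Amer. Math. Soc. {\bf 43}, 439 (2006).
\bibitem{Richter} W. Richter, Theory Probab. Appl. {\bf 3}, 100 (1958).
\bibitem{RW} R. W. Robinson and N. C. Wormald, Random Struct. Algorithms {\bf 5}, 363 (1994).
\bibitem{Janson} S. Janson, Combin. Probab. Comput. {\bf 4}, 369 (1995).
\bibitem{DS} P. Diaconis and M. Shahshahani, Z. Wahrsch. Verw. Gebiete {\bf 57}, 159 (1981).
\end{thebibliography}

\end{document}
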